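# Near-Optimal Quantum Algorithms for Equilibria of Perfect-Information Games with Chance Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computer can evaluate a deterministic game tree with $N$ leaves using about $\sqrt N$ queries. With chance moves, the best known bound has an overhead that grows faster than exponentially in the depth. We show that the square-root speedup survives chance, for perfect-information games with a known tree, known chance probabilities and oracle access to payoffs in $[0,1]$.

The value of every such two-player zero-sum game can be estimated within $\varepsilon=N^{-o(1)}$ using $N^{1/2+o(1)}$ queries. For fair dice, $O(\sqrt N/\varepsilon^5)$ queries suffice. For $d$ rounds, each consisting of a chance move and a choice among $b$ actions, we use $O(b^{d/2}\varepsilon^{-1}e^{2.6\sqrt{d\ln(1/\varepsilon)}})$ queries regardless of the number of chance outcomes, and $\Omega(b^{d/2}/\varepsilon)$ are necessary. For layered games we also give a gate-efficient algorithm.

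In general-sum games with any number of players, we compute individual moves of an $\varepsilon$-Nash equilibrium, and hence of an $\varepsilon$-correlated equilibrium, with $N^{1/2+o(1)}$ queries when the depth and $1/\varepsilon$ are $N^{o(1)}$. In contrast, for every $\delta>0$, subgame-perfect equilibria require $\Omega(N^{1-\delta})$ queries at some constant $\varepsilon$.

## 1 Introduction

**Motivations.** Game-tree evaluation is a basic example of a quantum speedup. Farhi, Goldstone and Gutmann [9] discovered a square-root algorithm for the balanced AND–OR tree. It was extended to all AND–OR formulas [2, 20] and to min–max trees with numerical payoffs [8]. These algorithms do not lose a constant factor at every level, so they give a speedup even for deep games with two actions per move.

They do not cover games with chance, such as backgammon or planning in a random environment. The value of such a game is computed by minima, maxima and *averages*. Classically one can sample a few outcomes at each chance node [12]. Quantum algorithms for nested expectations were developed in [5], and Raat et al. [19] recently treated stochastic game trees. For $d$ rounds with $b$ actions and bounded payoffs, their query bound is
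$$b^{d/2}\varepsilon^{-1}\cdot O\big(d\log(b/\varepsilon)\big)^{8d}.$$
This is a quadratic speedup at constant depth. For a long game with a bounded number of actions and chance outcomes, however, it exceeds the size of the tree.

Li, Wang and Zhang [17] gave quantum algorithms for correlated equilibria (CE) and coarse correlated equilibria (CCE) of general-sum normal-form games. They asked whether extensive-form games also admit a speedup. Quantum subroutines have since been used inside counterfactual regret minimization [18]. We answer the question for perfect-information games with chance, with the optimal exponent in the size of the tree.

**Contributions.** The tree, the owners of its nodes and the chance probabilities are known. The losses are given by the extensive-form analogue of the oracle in [17].

**Definition 1.** An oracle for an $m$-player game is a unitary satisfying
$$\mathcal O_{\mathcal L}|i\rangle|z\rangle|0\rangle=|i\rangle|z\rangle|\mathcal L_i(z)\rangle$$
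for every player $i$ and leaf $z$. Losses belong to a finite subset of $[0,1]$.

This model includes simulators with unknown dynamics. A chance move draws a random seed, and the oracle runs the simulator on the actions and seeds that make up $z$.

**Problem 1.** Estimate the value of a two-player zero-sum game within $\varepsilon\le1/8$, with probability at least $2/3$.

Let $N$ be the number of leaves and $d$ the largest number of chance moves in a play. Let $W$ be the largest number of leaves that remain reachable after one outcome is fixed at every chance node. A game with $d$ rounds and $b$ actions has $W=b^d$, however large its dice are.

**Theorem 1.** Problem 1 can be solved, on trees of any depth, with

- (a) $O(\sqrt N/\varepsilon^5)$ queries if every chance move is uniform over at least two outcomes;
- (b) $O(N^{(1+\delta)/2}\varepsilon^{-\alpha})$ queries for arbitrary chance moves, where $\delta\in(0,1]$ is arbitrary and $\alpha=1+7\cdot8^{1/\delta}/\delta$.

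In particular, $N^{1/2+o(1)}$ queries suffice whenever $\varepsilon=N^{-o(1)}$.

**Theorem 2.** For $d\ge1$ and arbitrary chance moves, Problem 1 has quantum query complexity
$$O\left(\frac{\sqrt W}{\varepsilon}\cdot\min\left\{e^{2.6\sqrt{d\ln(1/\varepsilon)}},\ e^{2d}\Big(1+\frac{\ln(1/\varepsilon)}d\Big)^d\right\}\right).$$

The constants in both theorems are absolute. These theorems count only queries, while the next one also counts gates. Call a game *layered* if its chance moves are uniform and all nodes at the same depth have the same owner (a player or chance) and the same number of children.

**Theorem 3.** For layered games with $d\ge1$, Problem 1 can be solved with $\sqrt W\,(d\log(2W)/\varepsilon)^{O(\sqrt d)}$ queries. The number of qubits and the number of gates per query are polynomial in $\log N$, $1/\varepsilon$ and the bit length of a loss. No QRAM is used.

A complete strategy profile can be as large as the tree. For general-sum games we therefore ask for one move, or one play, at a time.

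**Problem 2.** Draw a classical seed $\zeta$ that, together with the game, determines an $\varepsilon$-Nash equilibrium $\sigma^\zeta$. Given a decision node $h$, output $\sigma^\zeta(h)$. For every fixed $h$, the error probability over the seed and the measurements must be at most $\eta$.

Split each decision among $b$ actions into at most $\lceil\log b\rceil$ binary decisions. Let $D$ be the largest number of binary decisions in a play.

**Theorem 4.** Let $Q(\cdot)$ be any applicable query bound from Theorem 1 or 2, as a function of the precision. For any number of players, Problem 2 can be solved with
$$O\big(D\log(2D/\eta)\big)\cdot Q\big(\varepsilon\eta/(30D^2)\big)$$
queries. At the same cost one can sample a play within total variation distance $\eta$ of the play of an $\varepsilon$-CE. The cost is $N^{1/2+o(1)}$ when $D$, $1/\varepsilon$ and $1/\eta$ are $N^{o(1)}$.

Theorem 5 shows that the exponent $1/2$ is optimal, even for CCE. Theorem 6 shows that almost all of the speedup disappears if the equilibrium must be subgame-perfect.

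**Table 1.** Quantum query bounds for estimating the value.

| Reference | Games | Queries |
|---|---|---|
| [8, 20] | no chance moves | $\tilde O(\sqrt N)$ |
| this paper | fair dice | $O(\sqrt N/\varepsilon^5)$ |
| this paper | any chance moves, $\varepsilon=N^{-o(1)}$ | $N^{1/2+o(1)}$ |
| [19] | $d$ rounds, $b$ actions | $b^{d/2}\varepsilon^{-1}O(d\log(b/\varepsilon))^{8d}$ |
| this paper | $d$ rounds, $b$ actions | $O(b^{d/2}\varepsilon^{-1}e^{2.6\sqrt{d\ln(1/\varepsilon)}})$, $\ \Omega(b^{d/2}/\varepsilon)$ |

**Techniques.** Minima and maxima combine well with threshold tests, whereas averages combine well with numerical estimates. Converting between the two at every level costs at least a constant factor each time.

We avoid the conversion by bounding the adversary quantity directly. We weight each entry of an adversary matrix by a power of the distances of its two inputs from a threshold. Minima and maxima then obey the usual square-root rule. Our main lemma says that an arbitrary average costs only the factor
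$$\lambda_\alpha=\left(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\right)^{\alpha},$$
where $\alpha>1$ is the total exponent of the weights. This factor tends to $1$ as $\alpha$ grows. A large exponent costs $\varepsilon^{-\alpha}$, but that cost is paid only once, at the root. The proof adds log-logistic noise to the values and uses the identity behind the energy distance of statistics [22].

For the gate bound, we write an average of two numbers as a maximum of minima, as in Richman games [15], and run a quantum walk on the resulting formula. Alternating this expansion with its dual keeps the product of resistance and capacitance almost unchanged. The integral responsible for this also appears in the series–parallel representation of the geometric mean [13].

**Open questions.**

- Can the overhead in Theorem 2 be made polynomial in $d$ and $1/\varepsilon$?
- What is the best exponent of $1/\varepsilon$ in Theorem 1(a)? Our bounds place it between $1/2$ and $5$.
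- Does $\sqrt N\,\mathrm{poly}(1/\varepsilon)$ hold for arbitrary chance probabilities?

Our results do not cover imperfect-information or Bayesian games.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$. The symbol $\log$ denotes the base-two logarithm, and $\|M\|$ is the spectral norm.

### 2.1 Game theory

A game is a finite rooted tree in which each internal node has at least two children. Each internal node belongs to a player or to chance. All moves are observed, and chance outcomes have positive probability. A pure strategy selects a child at each of a player's nodes.

A strategy profile is an *$\varepsilon$-Nash equilibrium* if no player can lower its expected loss by more than $\varepsilon$. A profile of possibly randomized moves is *$\varepsilon$-subgame-perfect* if this holds in every subtree.

A distribution over pure profiles is an *$\varepsilon$-CE* if no player gains more than $\varepsilon$ by applying a function to its recommended strategy. An *$\varepsilon$-CCE* only has to resist constant functions. Any mixture of pure $\varepsilon$-Nash equilibria is an $\varepsilon$-CE, and hence an $\varepsilon$-CCE.

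The *minimax loss* $v_i(h)$ equals $\mathcal L_i(h)$ at a leaf. It is the minimum over the children at a node of player $i$, the maximum at a node of another player, and the expectation at a chance node. The value of a two-player zero-sum game is $v=v_1(\text{root})$. We view $v$ as a formula in the variables $x_z=\mathcal L_1(z)$.

### 2.2 Quantum computing

Let $X,Y$ be disjoint sets of strings over a finite alphabet. Define $\Delta_z\in\mathbb R^{X\times Y}$ by $\Delta_z[x,y]=\mathbf 1[x_z\ne y_z]$, and write $\circ$ for the entrywise product. Call $\Gamma\in\mathbb R^{X\times Y}$ *feasible* if $\|\Gamma\circ\Delta_z\|\le1$ for every $z$. Let $\mathrm{Adv}$ be the largest norm of a feasible matrix.

**Fact 1** ([10, 16, 20]). The bounded-error quantum query complexity of distinguishing $X$ from $Y$ is $\Theta(\mathrm{Adv})$, with absolute constants.

**Fact 2** ([3, 10]). A read-once AND–OR formula on $n$ variables has $\mathrm{Adv}=\Omega(\sqrt n)$. For Boolean functions composed on disjoint inputs, $\mathrm{Adv}(f\circ(g,\dots,g))\ge\mathrm{Adv}(f)\,\mathrm{Adv}(g)$.

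**Fact 3** (Effective spectral gap lemma [16]). Let $\Pi,\Lambda$ be orthogonal projectors. Let $P_\Theta$ project onto the eigenvectors of $(2\Pi-I)(2\Lambda-I)$ with phase in $[-\Theta,\Theta]$. If $\Lambda\psi=0$, then $\|P_\Theta\Pi\psi\|\le\frac\Theta2\|\psi\|$.

### 2.3 From threshold tests to values

A *$(\theta,g)$-test* distinguishes $v\ge\theta+g$ from $v\le\theta-g$. On other inputs it may answer arbitrarily. Suppose $v$ lies in a known interval of length $\ell$. A test at the midpoint with $g=\ell/4$ shortens the interval to $3\ell/4$. We repeat this until $\ell\le2\varepsilon$, and then output the midpoint.

Suppose a test costs $O(A(2g)^{-\alpha})$ with $\alpha\ge1$. Repeat the $j$-th test from the end $O(j)$ times, so that it errs with probability at most $2^{-j}/3$. The last test has $2g>\varepsilon$. The total cost is therefore
$$O\Big(A\varepsilon^{-\alpha}\sum_{j\ge1}j(3/4)^{j-1}\Big)=O(A\varepsilon^{-\alpha}).\tag{1}$$

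## 3 Quantum algorithm for estimating the value

Fix $\alpha>1$, sets $X,Y$ of payoff assignments, and a feasible $\Gamma$. For a real function $u$ on $X\cup Y$, define
$$M_{u,\theta}[x,y]=\Gamma[x,y]\,\big(4\,(u(x)-\theta)_+\,(\theta-u(y))_+\big)^{\alpha/2},\qquad \Phi(u)=\sup_{\theta\in\mathbb R}\|M_{u,\theta}\|.$$
Constant functions have $\Phi=0$. The first lemma is a weighted form of the standard argument relating adversary bounds to formula size [14].

**Lemma 1.**

- (i) If $u$ takes values in $[0,1]$ and depends on one variable, then $\Phi(u)\le1$.
- (ii) If $u=\max_ju_j$ or $u=\min_ju_j$, then $\Phi(u)^2\le\sum_j\Phi(u_j)^2$.

The second lemma is the main technical result. Its constant depends on neither the number of outcomes nor their probabilities.

**Lemma 2** (Chance nodes). If $u=\sum_jp_ju_j$ for a probability vector $p$, then
$$\Phi(u)\le\lambda_\alpha\sum_jp_j\Phi(u_j).$$
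Moreover,
$$\ln\lambda_\alpha\le\frac{\pi^2}{6}\cdot\frac{\alpha}{\alpha^2-1}\le\frac{\pi^2}{6(\alpha-1)},\qquad \lambda_\alpha\le\frac{e\alpha}{\alpha-1}.\tag{2}$$

**Lemma 3.** If $\Phi(v)\le A$ for all $X$, $Y$ and feasible $\Gamma$, then Problem 1 can be solved with $O(A\varepsilon^{-\alpha})$ queries.

At a fair die, Cauchy–Schwarz gains a factor of at least $\sqrt2$ over the square-root rule. Since $\lambda_5<\sqrt2$, this gain pays for the chance node and yields Theorem 1(a). Very biased chance moves give almost no such gain, so for Theorem 1(b) we first rebalance the formula. Theorem 2 follows by optimizing $\lambda_\alpha^d\varepsilon^{-\alpha}$. The proofs are in Appendices A.1 and A.2.

## 4 Gate-efficient algorithm for layered games

We first reduce every chance move to a few fair coins by sampling. We then turn a threshold test into an AND–OR formula. Its main nodes are pairs $(h,\theta)$, which stand for the assertion $v(h)\ge\theta$. Here $v(h)$ is the value of the subgame at $h$, and $\gamma$ is a small grid spacing.

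**Algorithm 1** (Threshold test for a layered game with fair coins).

1. For a leaf $z$, let $(z,\theta)$ be the predicate $x_z\ge\theta$.
2. For a maximum or minimum node $h$, let $(h,\theta)$ be, respectively, the OR or the AND of $(h',\theta)$ over the children $h'$.
3. Number the coin layers from the bottom. For a coin $h$ with children $h_0,h_1$, define
$$(h,\theta)=\begin{cases}\bigvee_{\tau\in\gamma\mathbb Z}\big[(h_0,\theta+\tau)\wedge(h_1,\theta-\tau)\big]&\text{in odd coin layers},\\[2pt] \bigwedge_{\tau\in\gamma\mathbb Z}\big[(h_0,\theta+\tau)\vee(h_1,\theta-\tau)\big]&\text{in even coin layers}.\end{cases}$$
4. Replace nodes with threshold at most $0$ by true, and nodes with threshold above $1$ by false. Remove these constants and the intermediate gates that they force. The resulting formula is finite.
5. Evaluate $(\text{root},\theta)$ by the weighted quantum walk of Lemma 4.

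This formula is much larger than the game. The walk is fast because its cost depends on the energies of flows and potentials rather than on the size of the formula. Appendix A.3 bounds these energies and proves Theorem 3.

## 5 Quantum algorithm for general-sum equilibria

We use the classical threat construction [23]. Each player follows a minimax plan, and the others punish the first player who departs from it. Random tie-breaking margins make this profile computable from approximate values.

Assume that decisions are binary, since splitting them changes none of $N,W,d$. Put $\rho=\varepsilon/(2D)$ and $J=\lceil2D/\eta\rceil$. The seed consists of independent uniform elements $\zeta_1,\dots,\zeta_D$ of $\{\rho/J,2\rho/J,\dots,\rho\}$.

Let $h$ be the $l$-th decision node on its path, with owner $i$ and children $h_0,h_1$.

- The *planned move* is $h_0$ if $v_i(h_0)\le v_i(h_1)+\zeta_l$, and $h_1$ otherwise.
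- The *move punishing $j\ne i$* is $h_0$ if $v_j(h_0)\ge v_j(h_1)-\zeta_l$, and $h_1$ otherwise.

**Algorithm 2** (Move at a node $h$).

1. Follow the path from the root to $h$. Compute the planned move at each decision node before $h$, stopping at the first one where the path departs from it.
2. If there is no departure, or the first departure was made by the owner of $h$, output the planned move at $h$.
3. Otherwise, output the move punishing the player who departed first.

Let $\sigma^\zeta$ be the profile obtained when every comparison is exact. The quantum algorithm performs each comparison by estimating two minimax losses. Appendix A.4 proves Theorem 4.

## 6 Quantum lower bounds

### 6.1 Lower bounds for values and coarse correlated equilibria

**Theorem 5.** Let $b\ge2$, $d\ge1$ and $\varepsilon\le1/8$. Consider two-player zero-sum games with $d$ rounds, each consisting of a fair die followed by a choice among $b$ actions.

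- (a) Problem 1 requires $\Omega(b^{d/2}/\varepsilon)$ queries in the worst case. For $d=1$ this is $\Omega(\sqrt{N/\varepsilon})$ on the hard instances.
- (b) Sampling a play within total variation distance $1/8$ of the play of an $\varepsilon$-CCE requires $\Omega(b^{d/2})$ queries. On trees without chance, it requires $\Omega(\sqrt N)$ queries.

### 6.2 Lower bound for subgame-perfect equilibria

In zero-sum games, errors in the continuation values are never amplified. In general-sum games, a small difference in one player's loss can cause a large difference in another's. The next instance uses this to compute a recursive majority.

**Definition 2** (Hard instance). Fix an odd $k\ge3$. A level-$j$ game has two players and a hidden *type* in $\{0,1\}$. The two types have known nominal loss vectors $o_j^0,o_j^1\in[0,1]^2$. These differ by at least $1/2$ in the coordinate of a known player $i_j$.

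A level-$0$ game is a leaf with losses $o_0^0=(0,0)$ or $o_0^1=(1,1)$, and $i_0=1$.

In a level-$(j+1)$ game, player $i_j$ stops or continues. Continuing leads to a fair die over $k$ level-$j$ games, of which $(k\pm1)/2$ are promised to have type $1$. The nominal continuation loss is therefore one of the two vectors
$$c\pm\frac{o_j^1-o_j^0}{2k},\qquad c=\frac{o_j^0+o_j^1}2.$$
Let $o_{j+1}^1$ be the one that player $i_j$ prefers. The game has type $1$ exactly when its nominal continuation loss is $o_{j+1}^1$.

Stopping leads to a leaf with losses $o_{j+1}^0$. Its coordinate for player $i_j$ equals that of $c$. Its other coordinate is $0$ or $1$, chosen at distance at least $1/2$ from the same coordinate of $o_{j+1}^1$. Set $i_{j+1}=3-i_j$.

**Theorem 6.** Let $k\ge3$ be odd and $\varepsilon\le1/(192k^2)$. On these games, sampling the root move within total variation distance $1/4$ of that of an $\varepsilon$-subgame-perfect profile, or of a mixture of such profiles, requires $\Omega(N^{1-1/\log k})$ quantum queries.

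These games have two players, fair dice and depth $O(\log N)$, so Theorem 4 applies to them. Both lower bounds are proved in Appendix B.

## Appendix A Technical details of algorithms

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** (i) Suppose $u$ depends only on $x_z$. An entry of $M_{u,\theta}$ vanishes unless $u(x)>\theta>u(y)$, which forces $x_z\ne y_z$ and $\theta\in(0,1)$. Thus $M_{u,\theta}=D_1(\Gamma\circ\Delta_z)D_2$ for diagonal matrices satisfying
$$\|D_1\|\|D_2\|\le\big(4\theta(1-\theta)\big)^{\alpha/2}\le1.$$

(ii) Let $u=\max_ju_j$. Partition the rows $x$ according to the first $j$ with $u(x)=u_j(x)$. For every column $y$ we have $(\theta-u(y))_+\le(\theta-u_j(y))_+$. The $j$-th block of $M_{u,\theta}$ is therefore obtained from $M_{u_j,\theta}$ by deleting rows and scaling columns by numbers in $[0,1]$. Its norm is at most $\Phi(u_j)$.

The squared norm of a stack of blocks is at most the sum of their squared norms, which proves the claim. For a minimum, exchange rows and columns. ∎

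**Proof of Lemma 2.** Write $\lambda=\lambda_\alpha$ and fix $\theta$. We may discard all zero rows and columns, so assume
$$s_x:=u(x)-\theta>0\quad(x\in X),\qquad s_y:=\theta-u(y)>0\quad(y\in Y).$$

*Step 1: the noise distribution.* Put $\kappa=(\alpha/\pi)\sin(\pi/\alpha)$, so that $\lambda=\kappa^{-\alpha}$. Let
$$H(r)=\frac{r_+^\alpha}{\kappa^\alpha+r_+^\alpha}.$$
We need three identities:
$$\int_0^\infty(1-H)\,dr=1,\qquad\int_0^\infty H(1-H)\,dr=\frac1\alpha,\qquad\int_0^\infty H^2r^{-\alpha}\,dr=\frac\lambda\alpha.\tag{3}$$
The first follows from $\int_0^\infty(1+t^\alpha)^{-1}dt=1/\kappa$. It says that the distribution with distribution function $H$ has mean one. The second then follows from $H(1-H)=rH'/\alpha$. The third follows from $H^2r^{-\alpha}=\lambda H(1-H)$.

*Step 2: a positive definite kernel.* Give the space of pairs $(j,\tau)$, $\tau\in\mathbb R$, the measure $\mu$ with density $p_j\,d\tau$. Define
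$$f_x(j,\tau)=H\Big(\frac{u_j(x)-\tau}{s_x}\Big),\qquad f_y(j,\tau)=1-H\Big(\frac{\tau-u_j(y)}{s_y}\Big).$$
Each function differs from $\mathbf 1[\tau<\theta]$ by a bounded integrable function. The first identity in (3) gives
$$\int\big(f_x-\mathbf 1[\tau<\theta]\big)\,d\mu=\sum_jp_j\big(u_j(x)-s_x-\theta\big)=0,$$
$$\int\big(f_y-\mathbf 1[\tau<\theta]\big)\,d\mu=\sum_jp_j\big(u_j(y)+s_y-\theta\big)=0.$$
Hence $\int(f_x-f_y)\,d\mu=0$, and consequently
$$E(x,y):=\int f_x(1-f_y)\,d\mu=\int f_y(1-f_x)\,d\mu.$$
Add these two expressions and apply the identity
$$a(1-b)+b(1-a)=a(1-a)+b(1-b)+(a-b)^2.$$
With the second identity in (3), this gives
$$2E(x,y)=\frac{s_x+s_y}{\alpha}+\|f_x-f_y\|_{L^2(\mu)}^2.$$

For any $w,w'\in X\sqcup Y$, consider
$$2\int_0^\infty e^{-ts_w/\alpha}\,e^{-ts_{w'}/\alpha}\,e^{-t\|f_w-f_{w'}\|^2}\,dt.$$
The Gaussian kernel on a Hilbert space is positive semidefinite [21], so this kernel is too. Its diagonal is $\alpha/s_w$, and its $(x,y)$ entry is $1/E(x,y)$. There are therefore real vectors $e_w$ with
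$$\langle e_x,e_y\rangle=\frac1{E(x,y)},\qquad\|e_w\|^2=\frac{\alpha}{s_w}.\tag{4}$$

*Step 3: decomposition of the matrix.* For $r>0$ let $G(r)=H(r)r^{-\alpha/2}$, and let $G(r)=0$ otherwise. Define
$$a_x(j,\tau)=G\Big(\frac{u_j(x)-\tau}{s_x}\Big)e_x,\qquad b_y(j,\tau)=G\Big(\frac{\tau-u_j(y)}{s_y}\Big)e_y.$$
Multiply the identity $1=\langle e_x,e_y\rangle\int f_x(1-f_y)\,d\mu$ by $\Gamma[x,y](4s_xs_y)^{\alpha/2}$. The result is
$$M_{u,\theta}[x,y]=\sum_jp_j\int\langle a_x(j,\tau),b_y(j,\tau)\rangle\,M_{u_j,\tau}[x,y]\,d\tau.\tag{5}$$
By (3) and (4), for every $j$ and $x$,
$$\int\|a_x(j,\tau)\|^2\,d\tau=\frac\alpha{s_x}\cdot s_x\cdot\frac\lambda\alpha=\lambda.\tag{6}$$
The same holds for $b_y$.

*Step 4: the norm bound.* For any matrix $M$ and vectors $a_x,b_y$,
$$\Big|\sum_{x,y}M[x,y]\langle a_x,b_y\rangle\Big|\le\|M\|\Big(\sum_x\|a_x\|^2\Big)^{1/2}\Big(\sum_y\|b_y\|^2\Big)^{1/2}.$$
Let $\phi,\psi$ be unit vectors. Applying this inequality inside (5) gives
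$$|\phi^{\mathsf T}M_{u,\theta}\psi|\le\sum_jp_j\Phi(u_j)\int\Big(\sum_x\phi_x^2\|a_x(j,\tau)\|^2\Big)^{1/2}\Big(\sum_y\psi_y^2\|b_y(j,\tau)\|^2\Big)^{1/2}d\tau.$$
Each integral is at most $\lambda$, by Cauchy–Schwarz and (6). This proves the main inequality.

It remains to prove (2). The product formula for the sine gives
$$\ln\lambda=-\alpha\sum_{n\ge1}\ln\Big(1-\frac1{n^2\alpha^2}\Big)\le\alpha\sum_{n\ge1}\frac1{n^2(\alpha^2-1)}=\frac{\pi^2}6\cdot\frac\alpha{\alpha^2-1}.$$
Also, $1/\kappa\le1+\int_1^\infty t^{-\alpha}dt=\alpha/(\alpha-1)$. Hence
$$\lambda\le\frac\alpha{\alpha-1}\Big(1+\frac1{\alpha-1}\Big)^{\alpha-1}\le\frac{e\alpha}{\alpha-1}.\qquad∎$$

**Proof of Lemma 3.** Take $X=\{x:v(x)\ge\theta+g\}$ and $Y=\{y:v(y)\le\theta-g\}$. Then $M_{v,\theta}=D_1\Gamma D_2$ for diagonal matrices whose diagonal entries are at least $(2g)^{\alpha/2}$. Every feasible $\Gamma$ thus has $\|\Gamma\|\le A(2g)^{-\alpha}$. Apply Fact 1 and (1). ∎

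### A.2 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Induction using Lemmas 1 and 2 gives $\Phi(v)\le\lambda_\alpha^d\sqrt W$. Indeed, $W$ is additive at decision nodes and is the maximum over the children at chance nodes. Lemma 3 gives $O(\sqrt W\lambda_\alpha^d\varepsilon^{-\alpha})$ queries for every $\alpha>1$.

Write $L=\ln(1/\varepsilon)$. For $\alpha=1+\pi\sqrt{d/(6L)}$, the first bound in (2) gives
$$\lambda_\alpha^d\varepsilon^{-\alpha}\le\varepsilon^{-1}e^{2\pi\sqrt{dL/6}},$$
and $2\pi/\sqrt6<2.6$. For $\alpha=1+d/L$, the last bound in (2) gives $\lambda_\alpha^d\varepsilon^{-\alpha}\le\varepsilon^{-1}e^{2d}(1+L/d)^d$. ∎

**Proof of Theorem 1(a).** Lemma 2 and Cauchy–Schwarz imply
$$\Phi\Big(\sum_jp_ju_j\Big)^2\le\lambda_\alpha^2\Big(\sum_jp_j^2\Big)\sum_j\Phi(u_j)^2.\tag{7}$$
A fair die has $\sum_jp_j^2\le1/2$. By (2), $\ln\lambda_5^2\le10\pi^2/144<\ln2$. So for $\alpha=5$, every node satisfies $\Phi(u)^2\le\sum_j\Phi(u_j)^2$. Hence $\Phi(v)\le\sqrt N$, and Lemma 3 applies. ∎

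**Proof of Theorem 1(b).** We use formula rebalancing in the style of [6, 7]. Put $q=8^{1/\delta}$ and $\lambda=\lambda_\alpha$. The choice $\alpha=1+7q/\delta$ and (2) give $\lambda^4\le e^{\delta/q}$.

Consider formulas built from minima, maxima and averages, whose leaves are variables or constants in $[0,1]$. We prove by induction that such a formula $u$ with $n$ variable leaves satisfies $\Phi(u)^2\le n^{1+\delta}$. The cases $n\le1$ follow from Lemma 1(i).

For $n\ge2$, choose a deepest node $h$ whose subformula $u_h$ has at least $(1-1/q)n$ variable leaves. This node is internal. Its children have $n_j<(1-1/q)n$ variable leaves each, and $n_0\le n/q$ variable leaves lie outside $u_h$. By Lemma 1(ii) or (7), and by induction,
$$\Phi(u_h)^2\le\lambda^2\sum_jn_j^{1+\delta}\le\lambda^2(1-1/q)^\delta n^\delta(n-n_0).$$

Let $F(t)$ be the formula obtained by replacing $u_h$ with $t$. Let $\ell(t)$ be obtained from $F(t)$ by deleting the minimum and maximum gates on the path to $h$, together with their side branches. Then $\ell(t)$ is a single convex combination of $t$ and the side branches of the chance nodes on that path.

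For each fixed input, $F(t)$ equals $\ell(t)$ clamped to an interval that does not depend on $t$. This follows by induction along the path, since an increasing affine map commutes with clamping, and a composition of clamps is a clamp. Because $u_h\in[0,1]$, we get
$$u=\max\big\{F(0),\ \min\{F(1),\ \ell(u_h)\}\big\}.$$

The formulas $F(0)$ and $F(1)$ each have $n_0$ variable leaves, and the side branches have at most $n_0$ in total. Lemma 1(ii), (7) and induction give
$$\begin{aligned}\Phi(u)^2&\le2n_0^{1+\delta}+\lambda^2\big(n_0^{1+\delta}+\Phi(u_h)^2\big)\\&\le\lambda^4n^\delta\big(3q^{-\delta}n_0+(1-1/q)^\delta(n-n_0)\big).\end{aligned}$$
Since $3q^{-\delta}=3/8\le(1-1/q)^\delta\le e^{-\delta/q}$, this is at most $n^{1+\delta}$. Lemma 3 now proves (b).

If $\varepsilon=N^{-o(1)}$, letting $\delta$ tend to zero sufficiently slowly gives $N^{1/2+o(1)}$. ∎

### A.3 Proof of Theorem 3

Give each node $a$ of an AND–OR formula a weight $w_a>0$. A *unit flow* $f$ assigns numbers to the nodes according to these rules:

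- the root has value $1$, and every false leaf has value $0$;
- at an OR gate, the values of the children sum to that of the gate;
- at an AND gate, every child has the same value as the gate.

Its energy is $\sum_af_a^2/w_a$. A *unit potential* $\pi$ obeys the same rules with true and false exchanged and with AND and OR exchanged. Its energy is $\sum_a\pi_a^2w_a$. The next lemma is a tree form of the electrical-network algorithm of [4, 11].

**Lemma 4.** Suppose every input in $X$ has a unit flow of energy at most $R$, and every input in $Y$ has a unit potential of energy at most $C$. Then $O(\sqrt{1+RC})$ steps of a quantum walk distinguish $X$ from $Y$.

*Proof.* Reset the weight of the root $o$ to $1/R$. Define a subspace $S_a$ for each node, with $c$ ranging over its children:

- for an OR gate, $S_a$ is spanned by $\sqrt{w_a}|a\rangle-\sum_c\sqrt{w_c}|c\rangle$;
- for an AND gate, it is spanned by all the vectors $\sqrt{w_a}|a\rangle-\sqrt{w_c}|c\rangle$;
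- for a false leaf, it is spanned by $|a\rangle$, and for a true leaf it is zero.

Let $\Pi_0$ and $\Pi_1$ project onto the orthogonal sums of these spaces at even and odd depths. One step of the walk is $U=(I-2\Pi_1)(I-2\Pi_0)$.

For a unit flow, $\sum_af_aw_a^{-1/2}|a\rangle$ is orthogonal to every $S_a$, so $U$ fixes it. Its squared norm is at most $2R$, and its root coefficient is $\sqrt R$. Thus $|o\rangle$ has squared overlap at least $1/2$ with the $1$-eigenspace of $U$.

For a unit potential, the vector $\chi_a=\pi_a\sqrt{w_a}|a\rangle-\sum_c\pi_c\sqrt{w_c}|c\rangle$ belongs to $S_a$, and $\sum_a\chi_a=|o\rangle/\sqrt R$. Let $\psi$ be the sum of $\chi_a$ over even depths. Then
$$(I-\Pi_0)\psi=0,\qquad(I-\Pi_1)\psi=|o\rangle/\sqrt R,\qquad\|\psi\|^2\le C+1/R.$$
Fact 3 gives $\|P_\Theta|o\rangle\|\le\frac\Theta2\sqrt{1+RC}$. Phase estimation on $|o\rangle$, to precision a small constant times $(1+RC)^{-1/2}$, distinguishes the two cases. ∎

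**Lemma 5.** Let a layered game have $n$ chance layers, all fair coins. Let $\alpha\ge4$, $\theta\in(0,1]$ and $0<\gamma\le g2^{-n}/\alpha^2$. The formula of Algorithm 1 has weights, depending only on depth, for which Lemma 4 performs a $(\theta,g)$-test with
$$\sqrt{RC}\le O(\log N)\,\sqrt W\,e^{O(n/\alpha)}g^{-\alpha-1/2}.$$

*Proof.* Give each intermediate gate in Step 3 the weight of its children. It has at most two children, and its flow or potential is their sum or their common value. Including these gates therefore at most triples the energy, and we omit them from the calculation.

For each layer of the game we construct a weight and constants $A,B$. Let $j$ be the number of coin layers above it. For all $s\ge g2^{-j}$, we prove:

- if $v(h)=\theta+s$, then $(h,\theta)$ has a unit flow of energy at most $As^{-\mu}$;
- if $v(h)=\theta-s$, then it has a unit potential of energy at most $Bs^{-\nu}$.

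The exponents are $(\mu,\nu)=(\alpha,\alpha+1)$ at the leaves, and they are exchanged at every coin layer. A true constant absorbs any flow at no cost and has potential zero, and dually for a false constant. Flows and potentials with these properties survive the removal of constants without gaining energy. For nonconstant nodes we have $s\le1$.

At the leaves take $A=B=w=1$. At a higher layer, we first obtain constants $A',B'$ that omit the energy of the node itself. We then give that layer the weight $w=\sqrt{B'/A'}$. Since $s\le1$, the constants $A'+1/w$ and $B'+w$ account for the omitted term. Their geometric mean is $\sqrt{A'B'}+1$. Below, $A$ and $B$ denote the constants of the children.

*Decision layers.* At a maximum with $b$ children, send the flow through a best child and give all children potential one. Then $A'=A$ and $B'=bB$. A minimum is dual.

*Odd coin layers.* Here the children have $(\mu,\nu)=(\alpha,\alpha+1)$. Let $s=|v(h)-\theta|$, and parametrize $\tau$ by
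$$t=\frac{\tau-(v(h_0)-v(h_1))/2}{s}.$$
The signed distances of the two children from their thresholds, measured in the direction of $v(h)-\theta$, are $s(1+t)$ and $s(1-t)$. The parameter $t$ ranges over a grid of spacing $\gamma/s\le\alpha^{-2}$.

We use the following fact. If a unit is divided among disjoint subformulas with unit energies at most $E_i$, in proportion to $1/E_i$, then the total energy is at most $(\sum_i1/E_i)^{-1}$.

If $v(h)>\theta$, divide the flow among the indices with $|t|\le1/2$. Both children then have distance at least $s/2$, so induction applies. The energy is at most $As^{-\mu}/\sum_t\varphi(t)$, where
$$\varphi(t)=\frac{\mathbf 1[|t|\le1/2]}{(1+t)^{-\mu}+(1-t)^{-\mu}}.$$

If $v(h)<\theta$, each intermediate gate has potential one. Divide it between its children when $|t|\le1/2$. Otherwise put all of it on the child at distance $s(1+|t|)$. The energy is at most $Bs^{-\nu}\sum_t\psi(t)$, where
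$$\psi(t)=\begin{cases}\big((1+t)^\nu+(1-t)^\nu\big)^{-1}&|t|\le1/2,\\(1+|t|)^{-\nu}&|t|>1/2.\end{cases}$$

For $|t|\le1/2$ we have $\ln(1\pm t)\ge\pm t-t^2$. On this interval, therefore,
$$\varphi(t)\ge\frac{e^{-\mu t^2}}{2\cosh\mu t}\ge\frac{1-\mu t^2}{2\cosh\mu t},\qquad\psi(t)\le\frac{e^{\nu t^2}}{2\cosh\nu t}\le\frac1{2\cosh\nu t}+\nu t^2e^{-\nu|t|/2}.$$
Outside the interval, the last lower bound on $\varphi$ is negative, and $\psi$ has integral $O((2/3)^\nu)$. Since $\int_{\mathbb R}(2\cosh t)^{-1}dt=\pi/2$, we obtain
$$\int\varphi\ge\frac\pi{2\alpha}-O(\alpha^{-2}),\qquad\int\psi\le\frac\pi{2\alpha}+O(\alpha^{-2}).$$

Both functions have total variation $O(1)$, so each grid sum equals $s/\gamma$ times the integral, up to $O(1)$. Also $\sum_t\varphi(t)=\Omega(s/(\gamma\alpha))$ for every $\alpha\ge4$, by considering $|t|\le1/\alpha$. The new exponents are thus $(\mu+1,\nu-1)$, with
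$$A'=A\,\frac{2\alpha\gamma}\pi\,e^{O(1/\alpha)},\qquad B'=B\,\frac\pi{2\alpha\gamma}\,e^{O(1/\alpha)}.$$

*Even coin layers.* The same argument applies with flows and potentials exchanged. It changes $(\alpha+1,\alpha)$ back to $(\alpha,\alpha+1)$.

In summary, $\sqrt{AB}$ is multiplied by $\sqrt b$ at a decision layer and by $e^{O(1/\alpha)}$ at a coin layer, and is then increased by one. There are at most $\log N$ layers, and $\mu+\nu=2\alpha+1$ throughout. This proves the bound. ∎

**Proof of Theorem 3.** For each chance layer, independently draw $K$ uniform outcomes, where $K$ is a power of two. Replace every chance move in that layer by a uniform choice from this list. This is sparse sampling [12], with one list shared by the whole layer.

The chance nodes reached in a layer depend only on earlier lists, and there are at most $dWK^d$ chance nodes in total. At each of them, compare the average of the *original* values of the sampled children with the original value of the node. By Hoeffding's inequality, these differ by more than $\varepsilon/(2d)$ with probability at most $2e^{-K\varepsilon^2/(2d^2)}$.

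A union bound shows that some $K=\mathrm{poly}(d,\log(2W),1/\varepsilon)$ makes all these differences small with probability at least $0.99$. Minima, maxima and averages are $1$-Lipschitz in the maximum norm. The value of the game therefore changes by at most $\varepsilon/2$.

The sampled game can be written with $n=d\log K$ layers of fair coins. Apply Lemma 5 with $\alpha=4+\sqrt{n/\ln(1/\varepsilon)}$, and use Section 2.3 to estimate the sampled value within $\varepsilon/2$, with error probability at most $0.1$. The number of walk steps is
$$O(n+\log(2W))\,\sqrt W\,\varepsilon^{-O(1)}e^{O(\sqrt{n\ln(1/\varepsilon)})}=\sqrt W\,\big(d\log(2W)/\varepsilon\big)^{O(\sqrt d)}.$$

It remains to implement a step. Store a formula node as its path from the root. This takes polynomially many bits, since $\log(1/\gamma)$ is polynomial in $\log N$ and $1/\varepsilon$. The children of any node have equal weights and are indexed by a computable interval of integers.

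On the span of a gate and its children, either $S_a$ or its orthogonal complement is one-dimensional. Its generating vector is a known combination of $|a\rangle$ and the uniform superposition over the children. We can reflect about this vector with polynomially many gates and exponentially small error. At a leaf, we look up the sampled outcomes in the $d$ lists, query the loss, apply a sign and uncompute. The lists have polynomial size and are read by an ordinary circuit. ∎

### A.4 Proof of Theorem 4

**Correctness.** Fix $\zeta$ and a player $i$. Call a node *clean* if every earlier decision on its path was the planned move. Play under $\sigma^\zeta$ visits only clean nodes.

Suppose everyone follows $\sigma^\zeta$ from a clean node $h$. A planned move of player $i$ increases $v_i$ by at most $\rho$. Other players' moves do not increase it, and chance preserves it in expectation. The expected loss of $i$ is therefore at most $v_i(h)+D\rho$.

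Suppose instead that $i$ deviates at $h$ and then plays arbitrarily. Her own moves do not decrease $v_i$. Every later move of another player is a punishing move, and decreases $v_i$ by at most $\rho$. Her expected loss is therefore at least $v_i(h)-D\rho$.

Now condition on the first node at which a deviating strategy departs from the plan. The probability of reaching this node is the same as under $\sigma^\zeta$, and the gain there is at most $2D\rho=\varepsilon$. Thus $\sigma^\zeta$ is an $\varepsilon$-Nash equilibrium for every seed. Its distribution over the seed is an $\varepsilon$-CE.

**Query complexity.** Algorithm 2 makes at most $D$ comparisons, one for each decision depth. Estimate each minimax loss within
$$\frac\rho{5J}\ge\frac{\varepsilon\eta}{30D^2},$$
with failure probability at most $\eta/(4D)$. Each estimate is an instance of Problem 1 on a subtree, repeated $O(\log(2D/\eta))$ times. Passing to a subtree does not increase $N$, $W$ or $d$, and preserves fairness of the dice.

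In the exact execution, the comparison made at depth $l$ is determined by $h$ and $\zeta_1,\dots,\zeta_{l-1}$. If both estimates are accurate, the comparison can be wrong only when $\zeta_l$ lies in a fixed interval of length $4\rho/(5J)$. This interval contains at most one possible value of $\zeta_l$. The total error probability is at most
$$D\left(\frac1J+\frac{2\eta}{4D}\right)\le\eta.$$

To sample a play, start at the root, compute each planned move and sample each chance move. The same error analysis applies, because the node at depth $l$ is independent of $\zeta_l$. Finally, under the stated assumptions on $D$, $\varepsilon$ and $\eta$, Theorem 1(b) gives total cost $N^{1/2+o(1)}$. ∎

## Appendix B Technical details of lower bounds

**Proof of Theorem 5.** (a) Let $k$ be the largest odd integer below $1/(2\varepsilon)$, and give the first die $k$ faces. Use Boolean losses that do not depend on any later die. The value is then the average of $k$ read-once AND–OR formulas, on disjoint sets of $b^d$ variables.

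An estimate within $\varepsilon$ determines their majority. Majority has $\mathrm{Adv}\ge(k+1)/2$, as witnessed by the adjacency matrix between strings of weights $(k+1)/2$ and $(k-1)/2$ that differ in one bit. Facts 1 and 2 give $\Omega(kb^{d/2})=\Omega(b^{d/2}/\varepsilon)$ queries. For $d=1$ we have $N=kb$.

(b) Use Boolean losses that depend on no die. The value $v\in\{0,1\}$ is then a read-once AND–OR formula on $b^d$ variables, or on $N$ variables when there is no chance.

Each player can deviate to a minimax strategy, so the expected loss of player 1 in an $\varepsilon$-CCE is within $\varepsilon$ of $v$. One query at the sampled leaf therefore reveals $v$, with error probability at most $\varepsilon+1/8\le1/4$. Apply Facts 1 and 2. ∎

**Proof of Theorem 6.** Call continuing *correct* in a game of type $1$, and stopping *correct* in a game of type $0$. By Definition 2, the correct move is better for its player by at least $1/(4k)$ in nominal loss.

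Put $\beta=8k\varepsilon\le1/(24k)$, and fix an $\varepsilon$-subgame-perfect profile. We prove two claims by induction on the level.

1. The incorrect move has probability at most $\beta$.
2. In the maximum norm, the expected loss vector is within $\beta$ of its nominal value for type $0$, and within $4\beta$ for type $1$.

At level $0$ there is no move and no error. At a higher level, at most two thirds of the subgames below the die have type $1$. The expected continuation loss thus differs from its nominal value by at most
$$\tfrac23\cdot4\beta+\tfrac13\beta=3\beta\le\frac1{8k}.$$
The correct move is still better by at least $1/(8k)$. Changing only this move can gain at most $\varepsilon$, so the incorrect move has probability at most $8k\varepsilon=\beta$.

For type $0$, the correct move ends the game with exactly the nominal loss, so the error is at most $\beta$. For type $1$, the error is at most $3\beta+\beta$. This completes the induction.

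The sampled root move therefore reveals the type, with error probability at most $1/4+\beta<1/3$.

At each level, the type is the majority of the children's types or its negation. In a level-$n$ game, exactly $((k+1)/2)^n$ level-$0$ leaves are reached by always choosing a child that belongs to the majority. Flipping one such leaf preserves all the promises and flips the type of the root.

Following [1], let $\Gamma$ be the adjacency matrix of these flips, between inputs of root type $1$ and root type $0$. This bipartite graph is regular of degree $((k+1)/2)^n$, and each $\Gamma\circ\Delta_z$ is a partial matching. Hence $\mathrm{Adv}\ge((k+1)/2)^n$.

The number of leaves satisfies $N_0=1$ and $N_{j+1}=kN_j+1$, so $N\le\frac32k^n$. Fact 1 gives a lower bound of
$$\Omega\big((k/2)^n\big)=\Omega\big(N^{1-1/\log k}\big).\qquad∎$$
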